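# Spectral Regularization of Narrow Networks Needs Exponentially Fewer Samples than LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral regularization trains a model on the Boolean cube while penalizing the $L_1$ norm of its Walsh–Hadamard transform. In experiments it outperforms LASSO, which uses the same penalty with no model, yet existing theory assigns both the squared error $kd/n$ for a $k$-sparse function of $d$ variables. We prove that the model and the penalty together can achieve what neither achieves alone. For two-layer ReLU networks of width $w$ with arbitrary weights, every minimizer of the regularized loss learns from $k\cdot\mathrm{poly}(w,\log dk)$ uniform samples, with no assumption on the loss landscape. LASSO needs about $d$ samples even when the target is a single neuron. The proof rests on two structural results. In a narrow network, one high-order interaction forces exponentially many others, and memorizing $n$ random labels forces a spectral norm of nearly $\sqrt n$. We also show that narrowness is necessary: at width $n$ the advantage disappears.

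## 1 Introduction

Many quantities measured in biology and physics are functions of $d$ binary variables, and often a few interactions account for most of their variation. When labels are expensive, it is natural to look for a function with a sparse Walsh–Hadamard transform (WHT).

The classical method is LASSO over all $2^d$ monomials. It pays a factor $\log 2^d\asymp d$ for each active monomial. A more recent method, spectral regularization, places the same penalty on the function computed by a neural network [2, 3].

Aghazadeh, Rajaraman, Tu and Ramchandran [1] began the theoretical study of this method. Under curvature assumptions on the loss, they state an error bound of order $\sigma\sqrt{kd/n}$ for $n\gtrsim d^3+dk$ samples with noise level $\sigma$. They give a matching lower bound for the class of all polynomials. This is the rate of LASSO. In their experiments, however, the regularized network does better than LASSO.

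The two methods minimize the same objective, and differ only in the set over which they minimize it. This suggests the question: **Can a network and the spectral penalty together learn from far fewer samples than either one alone?** There is reason to doubt it. When $n\ll d$, any labeling of $n$ random inputs by signs is fitted by a linear function, which is the narrowest possible network. It is also fitted by a single monomial, which has the smallest possible penalty.

**Contributions.** We answer the question positively, by showing that random labels cannot be fitted by a function that is both narrow and cheap. We first prove an uncertainty principle for narrow networks (Theorem 1). Our main technical result bounds their correlation with noise in terms of their spectral norm (Theorem 2). It follows that the unmodified objective of [1] needs a number of samples polylogarithmic in $d$ (Theorem 3). Finally, we show that LASSO, wide networks and unregularized networks fail in this regime (Theorem 4). The results are statistical, and we make no claim about the cost of optimization.

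## 2 Learning Pseudo-Boolean Functions with Narrow Networks

**Problem statement.** The learner observes independent uniform inputs $x^1,\dots,x^n\in\{\pm1\}^d$ and labels $y^i=f^*(x^i)+Z^i$, with independent noise $Z^i\sim\mathcal N(0,\sigma^2)$. We write $\mu$ for the uniform measure, $\|f\|_2^2=\mathbb E_\mu f^2$ and $\|f\|_n^2=\frac1n\sum_i f(x^i)^2$. The goal is to approximate $f^*$ in $\|\cdot\|_2$. The symbol $\lesssim$ hides absolute constants.

*Polynomial representation.* Write $f=\sum_{S\subseteq[d]}\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$. The function is $k$-sparse if at most $k$ coefficients are nonzero. Its *spectral norm* is
$$\|f\|_{\rm sp}=\sum_S|\hat f(S)|.$$
This norm dominates $\|f\|_\infty$, is submultiplicative, and does not increase when variables are fixed.

**Definition 1 (Width).** Affine forms $u_l(x)=a^l_0+\sum_j a^l_jx_j$, $l\in[w]$, partition the cube into *cells* according to the values of $\mathbb 1\{u_l>0\}$. A function belongs to $\mathcal F_w$ if, for some $w$ forms, it agrees with an affine function on each cell.

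The class $\mathcal F_w$ contains all two-layer ReLU networks with $w$ hidden neurons, with no bound on the weights. It is closed under scaling and under fixing variables, and $\mathcal F_w+\mathcal F_{w'}\subseteq\mathcal F_{w+w'}$.

**Spectral regularization.** The objective of [1] is
$$\mathrm{OBJ}(f)=\frac1n\sum_{i=1}^n\big(f(x^i)-y^i\big)^2+\lambda\|f\|_{\rm sp}.$$
Spectral regularization minimizes it over a class of networks. LASSO minimizes it over all functions.

## 3 Theoretical Analysis

Consider first linear models. They use only $d$ of the $2^d$ monomials, so the price of a coefficient falls from $d$ to $\log d$. This argument breaks down for a single ReLU neuron, whose WHT can have full support. We show that its conclusion survives. For a failure probability $\delta\in(0,1)$ and a large absolute constant $C_0$, put
$$\Lambda=\big\lceil C_0\big(w+\log(2dn/\delta)\big)\big\rceil .$$

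### 3.1 Beyond linear models: an uncertainty principle

A narrow network can contain a high-order interaction, but it cannot isolate one.

**Theorem 1.** *There is an absolute constant $c>0$ such that every $f\in\mathcal F_w$ and every $S\subseteq[d]$ satisfy*
$$|\hat f(S)|\le 2e^{-c|S|/w^2}\,\|f\|_{\rm sp}.$$
*Moreover, if $f$ is $k$-sparse, then $\deg f\lesssim w^2\log(ek)$.*

**Remark 1.** For fixed $w\ge2$, the exponential decay and the logarithmic degree are best possible. The function $\prod_{j\le s}\frac{1+x_{2j-1}x_{2j}}2$ is the indicator of the hyperplane $\sum_j2^j(x_{2j-1}-x_{2j})=0$, so it lies in $\mathcal F_2$. It has degree $2s$ and $2^s$ equal nonzero coefficients.

### 3.2 Beyond small coefficients: the cost of memorization

Theorem 1 does not by itself control overfitting. The neuron $\mathrm{ReLU}(\langle x^1,x\rangle-d+1)$ is the indicator of a training point. Its coefficients all have size $2^{-d}$, yet it changes the training loss. Worse, a hyperplane can be passed through any $d$ training points. The next theorem limits what such spikes can do.

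**Theorem 2.** *With probability at least $1-\delta$ over the inputs, the following holds for every nonempty $A\subseteq[n]$. For all but an $e^{-\Lambda/4}$ fraction of the sign vectors $\epsilon\in\{\pm1\}^A$,*
$$\Big|\sum_{i\in A}\epsilon_if(x^i)\Big|\le\Lambda^{14}\sqrt{|A|}\;\|f\|_{\rm sp}\qquad\text{for all }f\in\mathcal F_w .$$

In particular, a network of width $w$ that interpolates $n$ random signs has spectral norm at least $\sqrt n/\Lambda^{14}$ with high probability. Without the width constraint, norm $1$ suffices when $n\ll d$.

The idea of the proof is that a function of small spectral norm which fits the noise must also fit products of the signs at *products of the training points*. Away from the hyperplanes $u_l=0$, a counting argument shows that the high-order part of a network is negligible at almost all of these products. Near the hyperplanes counting fails. There we use a low-degree multiplier, which leaves the function almost unchanged but scatters its spectrum away from the monomials that correlate with the noise.

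**Remark 2.** Some assumption on the inputs is needed. Conjunctions are single neurons of spectral norm $1$, and they shatter the $d$ neighbors of a vertex.

We can now state the learning guarantee. It allows approximate sparsity and approximate minimization.

**Theorem 3.** *Let $f^*\in\mathcal F_w$, and let $\xi$ be the sum of $|\hat f^*(S)|$ outside the $k\ge1$ largest coefficients. Suppose that $n\ge k\Lambda^{32}$, $\lambda>0$ and $\lambda\ge\sigma\Lambda^{15}/\sqrt n$. With probability at least $1-\delta$, every $f\in\mathcal F_w$ and $\Delta\ge0$ with $\mathrm{OBJ}(f)\le\mathrm{OBJ}(f^*)+\Delta$ satisfy*
$$\|f-f^*\|_2\lesssim\lambda\sqrt k+\frac{\xi+\Delta/\lambda}{\sqrt k}.$$

If $f^*$ is $k$-sparse and $\lambda=\sigma\Lambda^{15}/\sqrt n$, every minimizer over a subclass of $\mathcal F_w$ containing $f^*$ therefore satisfies
$$\|f-f^*\|_2\lesssim\sigma\Lambda^{15}\sqrt{k/n}.$$
For $k\le d$, the factor $\sigma\sqrt{k/n}$ is unavoidable even for linear functions of $k$ known variables.

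**Remark 3.** Theorem 3 applies when $n$ is far below the number of weights. The restricted secant and quadratic growth conditions of [1] cannot hold there, since they force the Jacobian on the sample to be injective. We use no result from [1]. Its upper-bound proofs rely on the inequality $\|v\|_{\rm sp}\le(2d+1)\|v\|_\infty$, which fails for bent functions when $d$ is large.

Finally, we show that narrowness and the penalty are both needed.

**Theorem 4.** *Let $f^*=1-\mathrm{ReLU}(-x_1-x_2)=\frac12(1+x_1+x_2-x_1x_2)$, and let $n<d$. With probability at least $1-2^{n-d}$:*

1. *For all $\lambda>0$ and $\sigma\ge0$, every LASSO solution $f$ has $\|f-f^*\|_2\ge\frac12$.*
2. *For $\lambda>0$ and $\sigma=0$, the same holds for every minimizer over two-layer ReLU networks of width $n$. It also holds for ReLU networks with $\lceil\log_2(n+1)\rceil$ hidden layers of two neurons each.*
3. *For $\lambda=\sigma=0$, two-layer networks of width $2$ include minimizers with arbitrarily large error.*

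**Extensions to deep networks.** A ReLU network of any depth with $N$ neurons lies in $\mathcal F_{2^N}$. Indeed, in topological order, the input to the $i$th neuron is one of at most $2^{i-1}$ affine forms, selected by the earlier activations. Theorem 3 thus gives sample complexity polylogarithmic in $d$ whenever the hidden layers have fixed sizes. By part 2 of Theorem 4, exponential dependence on $N$ cannot be avoided, and neither can polynomial dependence on the width of a two-layer network.

## 4 Related Works

For unrestricted $k$-sparse polynomials, about $kd$ samples are necessary and sufficient for exact noiseless recovery, up to logarithmic factors; see [4] and its references. Logarithmic dependence on $d$ is known when the degree is bounded [5], and mild dependence on $d$ is known for networks with bounded weight norms [6, 7]. The objective studied here imposes neither restriction. Oymak et al. [8] showed that combining convex norms often gains no more than using the best single one. Our gain comes from combining a norm with a nonconvex class.

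Noise sensitivity gives polynomially decaying Fourier tails for functions of a few halfspaces [9]. Theorem 1 gives exponential decay of individual coefficients relative to the spectral norm. Its case $k=1$ corresponds to O'Neil's square-root bound for slicing the cube [10], which has since been improved (see, e.g., [11]). The new content is the dependence on $k$ and on the norm. Wang [12] bounds the same norm from above for networks with analytic activations.

We borrow several tools. Lemma 1 follows the Fourier method of Esseen and Halász [13]. Lemma 5 uses Maurey's sampling argument and is close to the list-decoding bounds of [14]. Lemma 6 uses Servedio's critical index [15] and Bang's choice of signs [16]. The passage from Theorem 2 to Theorem 3 follows [17, 18, 19], and the folding network in Theorem 4 is a version of Telgarsky's [20].

## 5 Conclusion and Future Vision

Spectral regularization of a narrow network can be exponentially more sample-efficient than LASSO. Our exponents are large and unoptimized, so the separation is asymptotic and does not by itself explain experiments at small $d$. It remains open to find the right power of $w$, to treat smooth activations, and to decide whether an efficient algorithm reaches the objective value that Theorem 3 requires.

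## A The uncertainty principle - Proof of Theorem 1

Let $\langle t\rangle$ denote the distance from $t$ to $\frac\pi2\mathbb Z$. Both $|\cos t|$ and $|\sin t|$ are at most $\cos\langle t\rangle\le e^{-\langle t\rangle^2/2}$. Hence, for every real vector $\alpha$ and every $S$,
$$\big|\mathbb E\,\chi_S(x)e^{\mathrm i\alpha\cdot x}\big|=\prod_{j\in S}|\sin\alpha_j|\prod_{j\notin S}|\cos\alpha_j|\le\exp\Big(-\frac12\sum_j\langle\alpha_j\rangle^2\Big).\tag{1}$$
This yields a Littlewood–Offord inequality for densities of small spectral norm.

**Lemma 1.** *Let $\rho\ge0$ and $\mathbb E\rho=1$. Let $u$ be an affine form in which at least $M\ge1$ variables have coefficients of absolute value at least $\omega>0$. Then*
$$\mathbb E\big[\rho\,\mathbb 1\{|u|\le2\omega\}\big]\le48\sqrt{\log(e\|\rho\|_{\rm sp})/M}.$$

*Proof.* Scale so that $\omega=1$, and call the large coefficients $a_1,\dots,a_M$. Put $D=\|\rho\|_{\rm sp}\ge1$ and $W(t)=\sum_{j\le M}\langle ta_j\rangle^2$. The function $2\int_0^1(1-t)\cos(tu)\,dt=\big(\frac{\sin(u/2)}{u/2}\big)^2$ is nonnegative, and it is at least $2/3$ when $|u|\le2$. By (1), the left side of the lemma is at most
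$$3\int_0^1\min\{1,De^{-W(t)/2}\}\,dt=3\int_0^1\mathrm{Leb}\{t\in[0,1]:W(t)\le2\log(D/y)\}\,dy .$$
For $|a|\ge1$, periodicity gives $\mathrm{Leb}\{t\in[0,1]:\langle ta\rangle\le v\}\le4v$. If $W(t)\le s$, then $\langle ta_j\rangle\le\sqrt{2s/M}$ for at least half of the $j$. By Markov's inequality, such $t$ have measure at most $8\sqrt{2s/M}$. Finally, $\int_0^1\sqrt{\log(D/y)}\,dy\le\sqrt{\log(eD)}$ by Jensen's inequality. ∎

For $j\ne j'$, define
$$\partial_{jj'}f=\frac14\sum_{s,s'=\pm1}ss'\,f|_{x_j=s,\,x_{j'}=s'}=\sum_{S\ni j,j'}\hat f(S)\chi_{S\setminus\{j,j'\}}.$$

**Lemma 2.** *Let $f\in\mathcal F_w$ and $F=\partial_{jj'}f\neq0$. Put $\omega_l=\max(|a^l_j|,|a^l_{j'}|)$ and $M_l=1+\#\{h\in[d]\setminus\{j,j'\}:|a^l_h|\ge\omega_l\}$. Then*
$$\log\frac{e\|F\|_{\rm sp}^2}{\|F\|_2^2}\ge\Big(68\sum_{l\le w}M_l^{-1/2}\Big)^{-2}.$$

*Proof.* The operator $\partial_{jj'}$ annihilates affine functions. So if $F(x)\ne0$, the four points defining $F(x)$ do not lie in one cell. Some $l$ then has $\omega_l>0$ and $|u_l'(x)|\le2\omega_l$, where $u_l'$ is $u_l$ with the variables $j,j'$ deleted.

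These slabs therefore carry all the mass of the density $\rho=F^2/\|F\|_2^2$, which satisfies $\|\rho\|_{\rm sp}\le\|F\|_{\rm sp}^2/\|F\|_2^2$. The $l$th slab has mass at most $68\sqrt{\log(e\|\rho\|_{\rm sp})/M_l}$. This is trivial if $M_l=1$, and otherwise follows from Lemma 1 and $M_l-1\ge M_l/2$. Sum over $l$. ∎

*Proof of Theorem 1.* We may assume $|S|\ge2$ and $\hat f(S)\ne0$. Choose $s=\lfloor|S|/2\rfloor$ disjoint pairs in $S$. For each $l$, the pair with the $r$th largest $\omega_l$ has $M_l\ge r$. By averaging, some pair has $\sum_lM_l^{-1/2}\le2w/\sqrt s$. For that pair, Lemma 2 gives
$$\log\big(e\|F\|_{\rm sp}^2/\|F\|_2^2\big)\ge s/(136w)^2.$$
The first claim follows from $|\hat f(S)|\le\|F\|_2$ and $\|F\|_{\rm sp}\le\|f\|_{\rm sp}$. If $f$ is $k$-sparse, then $\|F\|_{\rm sp}^2\le k\|F\|_2^2$, which gives the second. ∎

## B The cost of memorization - Proof of Theorem 2

Put $w'=4w$ and $\Gamma=\Lambda^9$. We use freely that $\Lambda$ is large and that $w,\log(2dn/\delta)\le\Lambda/C_0$. In particular, $w'\le\Lambda/100$.

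### B.1 Decomposition into pieces

A *piece of size $R$* is a function $x_jx_{j'}F$ such that $F\in\mathcal F_{w'}$, the function $F$ and its forms involve only $R$ other variables, and
$$\|F\|_{\rm sp}\le1,\qquad\|F\|_2^2\le e^{1-8R/\Lambda^3}.$$

**Lemma 3.** *Every $f\in\mathcal F_w$ with $\|f\|_{\rm sp}\le1$ is the sum of its part of degree at most $1$ and at most $d^2$ averages of pieces.*

*Proof.* Let the $w$ forms take turns, each picking the remaining variable on which its coefficient is largest in absolute value. Relabel the variables in the order picked.

Group the monomials of degree at least $2$ by their last two variables $j<j'$. The group of $(j,j')$ sums to $x_jx_{j'}\mathbb E_z\,\partial_{jj'}f_z$, where $f_z$ is $f$ with all variables after $j$, except $j'$, fixed to uniform values $z$.

Each $F=\partial_{jj'}f_z$ is a signed average of four restrictions of $f$ to the first $R=j-1$ variables. So $F\in\mathcal F_{w'}$ and $\|F\|_{\rm sp}\le1$. By the choice of order, Lemma 2 applies to $f_z$ with $M_l\ge1+\lfloor R/w\rfloor$, unless $F=0$. It gives $\|F\|_2^2\le\exp(1-R/(68^2w^3))$. ∎

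### B.2 Two properties of random inputs

For $I\subseteq[n]$, let $x^I$ be the coordinatewise product of the $x^i$ with $i\in I$. We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$.

**Lemma 4.** *Let $\mathcal E$ be a fixed family of at most $e^Q$ subsets of the cube, each of measure at most $e^{-2b}$. Let $r\ge1$ satisfy $(n+1)^r\le e^b$. With probability at least $1-e^{-Q}$, for every $E\in\mathcal E$, the set $\{I:|I|\le r,\ x^I\in E\}$ spans a space of dimension at most $2Q/b$.*

*Proof.* Linearly independent sets $I_1,\dots,I_t$ give independent uniform points. For $t=\lceil2Q/b\rceil$, a union bound over $E$ and these sets gives $e^Q(e^be^{-2b})^t\le e^{-Q}$. ∎

**Lemma 5.** *With probability at least $1-e^{-\Lambda}$, for every nonempty $A\subseteq[n]$ and every $v\in\{\pm1\}^A$, fewer than $e^\Lambda$ sets $V$ with $|V|\le\Lambda^8$ satisfy*
$$\Big|\sum_{i\in A}v_i\chi_V(x^i)\Big|>\Lambda^5\sqrt{|A|}.$$

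*Proof.* For each power of two $\tau\in[1/(2n),1]$, put $s=\Lambda/\tau^2$. Consider the sets $\{|g'|>3\tau/4\}$ of measure at most $e^{-\Lambda/40}$, where $g'$ is an average of $s$ signed monomials of degree at most $\Lambda^8$. There are at most $e^Q$ of them, with $Q=\Lambda^9s/10^4$. Apply Lemma 4 with $r=1$ and $b=\Lambda/80$. With probability at least $1-e^{-\Lambda}$, for all $\tau$, each such set contains $x^i$ for at most $\Lambda^9/(16\tau^2)$ indices $i$. Assume this event.

Suppose the conclusion fails for $A$ and $v$, and put $m=|A|$. Averaging the offending monomials with suitable signs gives a function $g$ with $\|g\|_2^2\le e^{-\Lambda}$ and $\sum_{i\in A}|g(x^i)|>\Lambda^5\sqrt m$.

Let $g'$ be the average of $s$ terms sampled independently from this average. At each point, Hoeffding's inequality gives $|g'-g|\le\tau/4$ except with probability $2e^{-\Lambda/32}$. So some $g'$ is within $\tau/4$ of $g$ at all $n$ inputs, and also outside a set of measure at most $4e^{-\Lambda/32}$. The set $\{|g'|>3\tau/4\}$ then contains every input with $|g|>\tau$. Its measure is at most $4e^{-\Lambda/32}+16n^2e^{-\Lambda}\le e^{-\Lambda/40}$.

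Rounding down to a power of two, we obtain $\#\{i:|g(x^i)|>\tau\}\le\Lambda^9/(4\tau^2)$ for all real $\tau\ge1/n$. Integrating from $\tau_0=\sqrt{\Lambda^9/(4m)}$ gives
$$\sum_{i\in A}|g(x^i)|\le m\tau_0+\frac{\Lambda^9}{4\tau_0}=\sqrt{\Lambda^9m},$$
a contradiction. ∎

### B.3 A multiplier for the hyperplanes

Given a set $J$ of variables, a *leaf* is a subcube obtained by fixing $x_J$. A form $u_l$ is *undecided* on a leaf if $\mathbb 1\{u_l>0\}$ is not constant there. Let $\nu_l$ be the Euclidean norm of the coefficients of $u_l$ on the variables outside $J$. If $u_l$ is undecided on a leaf, then $\nu_l>0$, and the restriction of $u_l/\nu_l$ to the leaf has constant term at most $\sqrt d$ in absolute value.

**Lemma 6.** *For any $w'$ affine forms there are a set $J$ of at most $\Lambda^8/2$ of their variables and a real polynomial $H$ in their variables, of degree at most $\Lambda^8$, such that:*

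(a) *$|\hat H(V)|\le e^{-4\Lambda}$ for every $V$;*

(b) *if $u_l$ is undecided on the leaf containing $x$, then $|1-H(x)|\le e^{\Lambda^6}|u_l(x)|/\nu_l$.*

*Proof.* **Choice of $J$.** Put $\tau=\Lambda^{-5/2}$. Call $u_l$ *regular* if $|a^l_j|\le\tau\nu_l$ for all variables $j\notin J$. Start with $J=\emptyset$. While some irregular form has been served fewer than $8\Lambda^7$ times, serve it by moving the variable with its largest remaining coefficient into $J$. At the end, $|J|\le8w'\Lambda^7\le\Lambda^8/2$.

Suppose $u_l$ is irregular at the end. Let $\beta_1,\dots,\beta_{8\Lambda}$ be the absolute values of the coefficients removed at its services number $1,\Lambda^6+1,2\Lambda^6+1,\dots$. Just before $\beta_s$ is removed, $\nu_l<\beta_s/\tau$. Each service multiplies $\nu_l^2$ by at most $1-\tau^2$. So $\Lambda^6$ services later,
$$\nu_l\le e^{-\Lambda/2}\beta_s/\tau\le\beta_s/(4\sqrt d).$$
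Hence $\beta_{s+1}\le\beta_s/4$, and the coefficients outside the final $J$ have absolute sum at most $\beta_{8\Lambda}/4$.

Distinct signed sums of the $\beta_s$ differ by more than $\beta_{8\Lambda}$. Once the other variables of $J$ are fixed, at most one of these sums leaves $u_l$ undecided. Call a leaf *bad* if some irregular form is undecided on it. The fraction of bad leaves is thus at most $w'2^{-8\Lambda}$. Set $H=1$ on bad leaves.

**Exponentials.** Let $\mathcal R$ index the regular forms with $\nu_l>0$. For $l\in\mathcal R$, let $\alpha_l$ be the unit vector $\pm(a^l_j)_{j\notin J}/\nu_l$. Choose the signs to maximize the length of $\alpha=\sum_{l\in\mathcal R}\alpha_l$. Maximality gives $\alpha_l\cdot\alpha\ge1$ for each $l$. Since $\alpha$ has length at most $w'$, every nonempty subset sum of the $\alpha_l$ has length at least $1/w'$. Its entries are at most $w'\tau$ in absolute value.

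Fix a good leaf and write $\pm u_l/\nu_l=\alpha_l\cdot x+\gamma_l$ on it. Put $t=\Lambda^{3/2}$ and $g_l(y)=e^{\mathrm it(y+\gamma_l)}$. The function
$$1-\prod_{l\in\mathcal R}\big(1-g_l(\alpha_l\cdot x)\big)\tag{2}$$
is a signed sum of fewer than $2^{w'}$ exponentials, one for each nonempty subset. Since $tw'\tau<\pi/4$, inequality (1) bounds each of its WHT coefficients by $2^{w'}e^{-t^2/(2w'^2)}\le e^{-5\Lambda}$.

**Polynomials.** Put $q=\Lambda^4$. Taylor's formula gives $g_l(y)=\sum_{s<q}g_l^{(s)}(0)y^s/s!+y^q\psi_l(y)$, with $|\psi_l|\le t^q/q!$. Define the polynomial $P_l$ by replacing $\psi_l(y)$ with the constant $\psi_l(-\gamma_l)$. Then
$$P_l(-\gamma_l)=1,\qquad|P_l(y)-g_l(y)|\le2|ty|^q/q!.$$
On the leaf, set
$$H=1-\operatorname{Re}\prod_{l\in\mathcal R}\big(1-P_l(\alpha_l\cdot x)\big).$$
The resulting function on the cube has degree at most $|J|+w'q\le\Lambda^8$.

By Khintchine's inequality, $\alpha_l\cdot x$ has $L_{qw'}$ norm at most $\sqrt{qw'}$. So $(P_l-g_l)(\alpha_l\cdot x)$ has $L_{w'}$ norm at most $2(et\sqrt{w'/q})^q\le2^{-q}$. Expanding the product and using Hölder's inequality, we find that $H$ is within $3^{w'}2^{-q}$ of the real part of (2) in $L_1$ on the leaf. Averaging over leaves gives
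$$|\hat H(V)|\le w'2^{-8\Lambda}+e^{-5\Lambda}+3^{w'}2^{-q}\le e^{-4\Lambda},$$
which is (a).

Claim (b) is trivial on bad leaves. On a good leaf, an undecided form has $l\in\mathcal R$ and $|\gamma_l|\le\sqrt d$. On $[-\sqrt d,\sqrt d]$, each of our polynomials $P$ has both $|1-P|$ and $|P'|$ at most $2qe^td^{q/2}\le e^{\Lambda^5}$. Since $P_l(-\gamma_l)=1$, the $l$th factor has modulus at most $e^{\Lambda^5}|u_l(x)|/\nu_l$. Every other factor has modulus at most $e^{\Lambda^5}$. This proves (b). ∎

There are at most $(d+1)^{\Lambda^8}$ monomials of degree at most $\Lambda^8$, so
$$\|H\|_{\rm sp}\le e^\Gamma,\qquad\|1-H\|_{\rm sp}\le e^\Gamma.\tag{3}$$
To each piece we attach the $J$ and $H$ given by its forms.

**Lemma 7.** *Let $R\ge\Lambda^4$, $b=R/\Lambda^3$ and $0<B\le b$. There is a fixed family $\mathcal E_{R,B}$ of at most $e^{R\Lambda(\Lambda+B)}$ sets, each of measure at most $e^{-2b}$, with the following property. Every piece $x_jx_{j'}F$ of size $R$ satisfies $|F(1-H)|\le3e^{\Gamma-B}$ outside a union of at most $e^\Gamma$ members of $\mathcal E_{R,B}$.*

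*Proof.* Put $\kappa=e^{-B}$. A *rounded cell* $D$ is specified by $R$ variables, an assignment to some of them, and at most $w'$ inequalities $\tilde u>\kappa/2$. Here each $\tilde u$ is an affine form in these variables whose coefficients are multiples of $\kappa/(d+1)$ in $[-2\sqrt d,2\sqrt d]$. There are at most $(3d)^R(w'+1)e^{w'(R+1)(\Lambda+B)}$ specifications.

For each nonempty $D$, the affine functions of its $R$ variables, with the supremum norm on $D$, form a normed space of dimension at most $R+1$. Fix a $\kappa$-net of its unit ball of size at most $(3/\kappa)^{R+1}$. Let $\mathcal E_{R,B}$ consist of those sets $\{x\in D:|g(x)|>2\kappa\}$, with $g$ in the net, whose measure is at most $e^{-2b}$. This family has the stated size.

Now fix a piece. For each leaf, and each choice of signs $s_l$ for its undecided forms, round the coefficients of $s_lu_l/\nu_l$ on the leaf. This changes each form by at most $\kappa/2$ and defines a rounded cell $D$ inside the leaf. We obtain at most $2^{|J|+w'}\le e^\Gamma$ rounded cells.

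Each $D$ lies in a single cell of $F$, so $F$ is affine and bounded by $1$ on $D$. Choose $g$ in the net within $\kappa$ of $F$, and put $E=\{x\in D:|g(x)|>2\kappa\}$. On $E$ we have $|F|>\kappa$. So $\mu(E)\le e^{2B+1-8b}\le e^{-2b}$, and $E\in\mathcal E_{R,B}$.

Let $x$ lie outside all these sets $E$. If some form undecided on its leaf has $|u_l(x)|/\nu_l\le\kappa$, the claim follows from Lemma 6(b). Otherwise $x$ lies in one of the rounded cells. Then $|F(x)|\le3\kappa$, and the claim follows from (3). ∎

### B.4 A soft threshold

**Lemma 8.** *Let $1\le m\le n$, $\eta=m^{-1/2}$ and $\zeta=e^{-3\Gamma}$. There is a function $\phi:\mathbb R\to\mathbb R$ such that:*

(a) *$|\phi(y)-y|\le\frac12\Lambda^{14}\sqrt m$;*

(b) *$|\phi(y)|\le\min\{|y|,\ \zeta e^{\eta|y|}\}$;*

(c) *on $\{\pm1\}^m$ we have $\phi(\sum_iv_i)=\sum_{I\subseteq[m]}c_{|I|}\prod_{i\in I}v_i$, with $|c_r|\le4\zeta\eta^r$.*

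*Proof.* Put $p=2\Gamma$, $L=3p\sqrt m$ and $\operatorname{sinc}s=(\sin s)/s$. Define
$$\phi(y)=y\big(1-\operatorname{sinc}^2(y/L)\big)^p.$$
Clearly $|\phi(y)|\le|y|$. Since $1-(1-s)^p\le\sqrt{ps}$ on $[0,1]$, we have $|\phi(y)-y|\le L\sqrt p$, which gives (a).

We have $\operatorname{sinc}^2s=\sum_{j\ge0}(-1)^j\,2(2s)^{2j}/(2j+2)!$. So the Taylor coefficients of $1-\operatorname{sinc}^2s$ are dominated in absolute value by those of $\frac16e^{2s}$. Those of $\phi$ are therefore dominated by those of $L6^{-p}e^{(2p+1)y/L}$, and hence by those of $\zeta e^{\eta y}$. Thus $|\phi^{(r)}(y)|\le\zeta\eta^re^{\eta|y|}$ for all $r\ge0$, which completes (b).

For a uniform sign $v$, we have $\mathbb E[v\,g(y+v)]=\frac12\int_{-1}^1g'(y+s)\,ds$. Applying this $r$ times gives $c_r=\mathbb E\phi^{(r)}(Y)$, where $Y$ is a sum of $m$ independent symmetric variables in $[-1,1]$. Since $\mathbb Ee^{\eta|Y|}\le2e^{1/2}\le4$, claim (c) follows. ∎

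### B.5 Completing the proof

**The good event.** For each $R\in[\Lambda^4,d]$ and $m\in[n]$, apply Lemma 4 to $\mathcal E_{R,B}$ with
$$b=R/\Lambda^3,\qquad B=\min(b,\sqrt m),\qquad r=R/\Lambda^4.$$
The resulting dimension bound is at most $2\Lambda^4(\Lambda+\sqrt m)$. With probability at least $1-\delta$, all these conclusions and that of Lemma 5 hold. Fix such inputs and a set $A$ of size $m$, and take $\phi,\eta,\zeta$ from Lemma 8.

For signs $\epsilon$, put $y_U=\sum_{i\in A}\epsilon_i\chi_U(x^i)$. By Hoeffding's inequality,
$$|y_U|\le\sqrt{m\Lambda(|U|+1)}\quad\text{for all }U\subseteq[d],\tag{4}$$
except for a fraction of signs at most $\sum_{s\ge0}2d^se^{-\Lambda(s+1)/2}\le e^{-\Lambda/4}$. Fix signs satisfying (4), and write $\epsilon_I=\prod_{i\in I}\epsilon_i$. Define the linear functional
$$\Psi(g)=\sum_U\hat g(U)\phi(y_U)=\sum_{I\subseteq A}c_{|I|}\,\epsilon_I\,g(x^I).\tag{5}$$
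The second equality follows from Lemma 8(c).

Let $f\in\mathcal F_w$ with $\|f\|_{\rm sp}\le1$. By Lemma 8(a), the sum $\sum_{i\in A}\epsilon_if(x^i)=\sum_U\hat f(U)y_U$ is within $\frac12\Lambda^{14}\sqrt m$ of $\Psi(f)$. It therefore suffices to prove $|\Psi(f)|\le1$. By (4) and Lemma 8(b), the part of degree at most $1$ contributes at most $\zeta e^{\sqrt{2\Lambda}}\le\frac12$. By Lemma 3, it remains to show
$$|\Psi(G)|\le e^{-\Lambda}\quad\text{for every piece }G.$$
Let $G$ have size $R$. Write $G=GH+G'$, where $G'=G(1-H)$. We bound $\Psi(GH)$ using the first expression in (5). For $\Psi(G')$ we use the second, split according to $|I|$.

**The term $GH$.** We have
$$\Psi(GH)=\sum_T\hat G(T)\sum_V\hat H(V)\phi(y_{T\triangle V}).$$
Fix $T$ and apply Lemma 5 with $v_i=\epsilon_i\chi_T(x^i)$. Fewer than $e^\Lambda$ sets $V$ in the support of $\hat H$ have $|y_{T\triangle V}|>\Lambda^5\sqrt m$, and each contributes at most $e^{-4\Lambda}m$ to the inner sum. By (3) and Lemma 8(b), the others contribute at most $e^\Gamma\zeta e^{\Lambda^5}$ in total. Since $\|G\|_{\rm sp}\le1$, we get $|\Psi(GH)|\le e^{-2\Lambda}$.

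**The terms of $\Psi(G')$ with $|I|>R/\Lambda^4$.** Let $e_r$ be the $r$th elementary symmetric polynomial. For $v\in\{\pm1\}^m$ and complex $z$, the inequality $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ gives
$$\Big|\prod_i(1+zv_i)\Big|\le\exp\Big(|z|\Big|\sum_iv_i\Big|+\frac{m|z|^2}2\Big).$$
Cauchy's estimate on $|z|=e\eta$ yields $\eta^r|e_r(v)|\le\exp(-r+e\eta|\sum_iv_i|+4)$.

The function $G'$ depends on $R+2$ variables, and $\|G'\|_{\rm sp}\le e^\Gamma$. Expand it in monomials $\chi_U$, and apply the last estimate to $v_i=\epsilon_i\chi_U(x^i)$. By (4) and Lemma 8(c), the terms in question sum to at most
$$8\zeta e^\Gamma\exp\Big(-\frac R{\Lambda^4}+e\sqrt{\Lambda(R+3)}+4\Big)\le8\zeta e^{\Gamma+3\Lambda^5}\le e^{-\Gamma}$$
in absolute value. Here we used $e\sqrt{\Lambda(R+3)}\le(R+3)/\Lambda^4+2\Lambda^5$.

**The terms of $\Psi(G')$ with $|I|\le R/\Lambda^4$.** If $R<\Lambda^4$, only $I=\emptyset$ occurs, and it contributes at most $4\zeta e^\Gamma$. Otherwise take $b$ and $B$ as above. The total weight $\sum\eta^{|I|}$ of these sets is at most $\min\{e^b,(1+\eta)^m\}\le e^B$. So the sets $I$ for which $x^I$ avoids the exceptional sets of Lemma 7 contribute at most $12\zeta e^\Gamma$.

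For one exceptional set $E$, the relevant $I$ with $x^I\in E$ lie in a subspace of dimension $t\le2\Lambda^4(\Lambda+\sqrt m)$. This subspace projects bijectively onto some $t$ coordinates, and projection does not increase $|I|$. Its total weight is therefore at most $(1+\eta)^t\le e^{4\Lambda^5}$. There are at most $e^\Gamma$ exceptional sets, and $|G'|\le e^\Gamma$. Together they contribute at most $4\zeta e^{2\Gamma+4\Lambda^5}\le e^{-\Gamma/2}$.

Adding these bounds gives $|\Psi(G)|\le e^{-\Lambda}$, which proves Theorem 2. ∎

## C Statistical performance - Proof of Theorem 3

Draw $n$ further independent *ghost* inputs. Apply Theorem 2 to all $2n$ inputs, with width $2w$ and failure probability $\delta/8$. Let $\Omega$ be the event that its conclusion holds, and let $K\lesssim\Lambda^{14}$ be the resulting factor. The event $\Omega$ is invariant under permutations of the inputs. The constants hidden in this section do not depend on $C_0$.

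**Lemma 9.** *With probability at least $1-\delta/2$, every $h\in\mathcal F_{2w}$ satisfies*
$$\|h\|_2^2\lesssim\|h\|_n^2+\Lambda^{31}\|h\|_{\rm sp}^2/n.$$

*Proof.* By scaling, it suffices to consider $\mathcal G=\{h\in\mathcal F_{2w}:\|h\|_{\rm sp}=1\}$. A set $A$ of indices is $\gamma$-*shattered* if there are levels $s_i$ such that every sign vector $\epsilon$ has some $h_\epsilon\in\mathcal G$ with $\epsilon_i(h_\epsilon(x^i)-s_i)\ge\gamma$ on $A$. On $\Omega$, a sign vector satisfying the bound of Theorem 2 gives
$$2\gamma|A|\le\sum_{i\in A}\epsilon_i(h_\epsilon-h_{-\epsilon})(x^i)\le2K\sqrt{|A|}.$$
Hence $|A|\le K^2/\gamma^2$.

We use the covering theorem of [17]. If a class of $[-1,1]$-valued functions on $N$ points $(\tau/4)$-shatters no set larger than $D\ge1$, then it has a $\tau$-net in the supremum norm whose size has logarithm $O(D\log^2(2N/\tau))$. On $\Omega$, for each power of two $\tau\in[1/(2n),1]$, this gives a $\tau$-net of $\mathcal G$ on the $2n$ inputs of logarithmic size $O(K^2\Lambda^2/\tau^2)$.

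Put $t_\tau=CK^2\Lambda^2/\tau^2$ for a large absolute constant $C$, and $N_\tau(h)=\#\{i\le n:|h(x^i)|>\tau\}$. We claim that with probability at least $1-\delta/2$,
$$n\,\mu(|h|>3\tau)\le4N_\tau(h)+2t_\tau\quad\text{for all }h\in\mathcal G\text{ and all these }\tau.\tag{6}$$

Suppose (6) fails for $h$ and $\tau$. By Chebyshev's inequality, with conditional probability at least $\frac12$, at least $2N_\tau(h)+t_\tau$ ghost inputs have $|h|>3\tau$. If $\Omega$ also holds, let $g$ be a net element within $\tau$ of $h$. The set $\{|g|>2\tau\}$ contains $N$ original inputs and $N'\ge2N+t_\tau$ ghost inputs.

Now condition on the $2n$ inputs, and swap each original input with its ghost independently with probability $\frac12$. For fixed $g$, the sum $N+N'$ is constant, and $N'-N$ is a sum of at most $N+N'$ independent signs. The event above requires $N+N'\ge t_\tau$ and $N'-N\ge(N+N')/3$, so it has probability at most $e^{-t_\tau/18}$. By a union bound over $g$ and $\tau$, (6) fails with probability at most $2(\delta/8+e^{-\Lambda})\le\delta/2$.

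Finally, (6) gives
$$\|h\|_2^2\lesssim n^{-2}+\sum_\tau\tau^2\mu(|h|>3\tau)\lesssim\|h\|_n^2+K^2\Lambda^3/n.\qquad∎$$

*Proof of Theorem 3.* Write $Z^i=\epsilon_i|Z^i|$ with independent uniform signs. Then
$$\sum_iZ^ih(x^i)=\int_0^\infty\sum_{i:|Z^i|>t}\epsilon_ih(x^i)\,dt.$$
At most $n$ nonempty index sets occur here, and they are independent of the signs. Also $\max_i|Z^i|\le\sigma\sqrt\Lambda$ except with probability $2ne^{-\Lambda/2}$. So, except with probability $\delta/8+ne^{-\Lambda/4}+2ne^{-\Lambda/2}\le\delta/2$,
$$\frac2n\Big|\sum_iZ^ih(x^i)\Big|\le\frac{2K\sigma\sqrt\Lambda}{\sqrt n}\|h\|_{\rm sp}\le\frac\lambda2\|h\|_{\rm sp}\qquad\text{for all }h\in\mathcal F_{2w}.$$
Assume this and the conclusion of Lemma 9.

Put $h=f-f^*\in\mathcal F_{2w}$ and $\bar\xi=\xi+\Delta/\lambda$. Separating the $k$ largest coefficients of $f^*$ from the rest gives
$$\|f^*\|_{\rm sp}-\|f\|_{\rm sp}\le2\sqrt k\|h\|_2-\|h\|_{\rm sp}+2\xi.$$
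The assumption $\mathrm{OBJ}(f)\le\mathrm{OBJ}(f^*)+\Delta$ therefore implies
$$\|h\|_n^2+\frac\lambda2\|h\|_{\rm sp}\le2\lambda\big(\sqrt k\|h\|_2+\bar\xi\big).$$
This bounds both terms in Lemma 9. Since $n\ge k\Lambda^{32}$,
$$\|h\|_2^2\lesssim\lambda\sqrt k\|h\|_2+\lambda\bar\xi+\frac1\Lambda\Big(\|h\|_2^2+\frac{\bar\xi^2}k\Big).$$
For large $C_0$, the term $\|h\|_2^2/\Lambda$ can be absorbed on the left. Using $2\lambda\bar\xi\le\lambda^2k+\bar\xi^2/k$, we obtain $\|h\|_2^2\lesssim\lambda^2k+\bar\xi^2/k$. ∎

## D Lower bounds - Proof of Theorem 4

With probability at least $1-2^{n-d}$, no nonempty product $x^I$ is the all-ones vector. The inputs are then linearly independent over $\mathbb F_2$. By choosing $n$ independent columns, we can write every sign vector as $(\chi_U(x^i))_{i\le n}$ for some $U$ with $|U|\le n$. By convexity, the least spectral norm of a function taking values $v\in\mathbb R^n$ on the inputs is exactly $\|v\|_\infty$.

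*Part 1.* A LASSO solution $f$ has the least spectral norm among functions with its values on the inputs. Hence $\|f\|_{\rm sp}=|f(x^i)|$ for some $i$, and all nonzero terms $\hat f(S)\chi_S(x^i)$ have the same sign. The four monomials $1,x_1,x_2,x_1x_2$ multiply to $1$, so the product of their coefficients in $f$ is nonnegative. In $f^*$ this product is negative. One of the four therefore has $\hat f(S)\hat f^*(S)\le0$, which gives $\|f-f^*\|_2\ge\frac12$.

*Part 2.* The labels are signs. A function of spectral norm $c$ thus has objective at least $(1-c)_+^2+\lambda c$. This expression is minimized at some $c\in[0,1]$, and its minimum is attained by $c\chi_U$, where $\chi_U$ fits the labels and $|U|\le n$. So if a class contains all such functions, each minimizer over the class is a LASSO solution, and part 1 applies.

Both classes contain them. Let $s\in\{0,\dots,n\}$ count the variables of $U$ equal to $-1$. Then $s$ is affine in $x$ and $\chi_U=(-1)^s$. Piecewise linear interpolation in $s$ uses $n$ ReLUs and an output bias. For the deep network, put $D=\lceil\log_2(n+1)\rceil$ and apply $s\mapsto|s-2^j|$ for $j=D-1,\dots,1$. These maps preserve parity and end in $\{0,1,2\}$, where $(-1)^s=2|s-1|-1$. Each of the $D$ absolute values takes two neurons.

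*Part 3.* Since $n<d$, some $a\ne0$ is orthogonal to all the inputs. The network $f^*+t\,\mathrm{ReLU}(a\cdot x)$ has zero training loss, and its error tends to infinity with $t$. ∎
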